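Claude

*Autonomous unpublished manuscript*

Research Article

# No Borel Condition on the Parameters Characterizes the Convergence of Halpern's Iteration for Nonexpansive Mappings, with Applications to Split Equilibrium Problems

Strong convergence theorems for anchored iterations impose conditions on limits and series formed from the parameters. We prove that no such conditions are both necessary and sufficient for Halpern's iteration to converge for all nonexpansive mappings with fixed points. The set of sequences that work is not Borel, and not even analytic. This holds for the class of Hilbert spaces and for that of uniformly smooth Banach spaces, even among arbitrarily small relative perturbations of $1/(n+1)$. The proof rests on two results in uniformly smooth spaces, valid when the parameters are within constant factors of a sequence satisfying the classical conditions: the iterates are always relatively compact, and convergence for plane rotations implies convergence for all nonexpansive mappings with fixed points. We also rule out a Borel characterization for the algorithms of Huang and Hong for split zero point and split equilibrium problems in Hilbert spaces, when the resolvent parameters are allowed to approach zero.

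## 1. Introduction

In what follows, $X$ is a real Banach space, $\mathcal H,\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, and $\mathbb N=\{1,2,\dots\}$. The Euclidean plane is identified with $\mathbb C$. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$, $P_\Omega$ for the metric projection onto $\Omega$, and $J^M_\alpha=(I+\alpha M)^{-1}$ for the resolvent of a maximal monotone operator $M$.

Let $T$ be a nonexpansive self-mapping of a closed convex set $C\subseteq X$ with $\operatorname{Fix}(T)\ne\emptyset$. Given $u,x_1\in C$ and $a_n\in(0,1)$, Halpern's iteration [1] is

$$x_{n+1}=a_nu+(1-a_n)Tx_n.\tag{1}$$

The anchor $u$ serves to produce strong convergence. Without it, even the Cesàro means of firmly nonexpansive iterates may converge only weakly [2]. Halpern showed that a sequence which works for all $T$ must satisfy

(C1) $a_n\to0$;

(C2) $\sum_n a_n=\infty$.

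Sufficient conditions were found by Halpern [1], Lions [3], Wittmann [4], Shioji and Takahashi [5], and Xu [6], among others. In particular, in a uniformly smooth space it is enough to add

(C3) $\sum_n|a_{n+1}-a_n|<\infty$, or $|a_{n+1}-a_n|/a_n\to0$.

Conditions (C1) and (C2) alone are not enough; see Suzuki [7] and, for a continuous-time counterpart, Cominetti et al. [8]. They are enough for averaged mappings [9, 10].

A similar gap appears in the split zero point problem. Here $M$ and $N$ are maximal monotone on $\mathcal H_1$ and $\mathcal H_2$, the operator $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and one seeks a point of

$$\Omega=\{x\in\mathcal H_1:\ 0\in Mx,\ 0\in N(Ax)\}.\tag{2}$$

Huang and Hong [11] proposed the algorithm

$$x_{n+1}=a_nu+b_nx_n+c_nJ^M_{\alpha_n}\bigl[I-\gamma_nA^*(I-J^N_{\beta_n})A\bigr]x_n+d_ne_n,\tag{3}$$

which also covers split equilibrium problems. They proved strong convergence to $P_\Omega u$ under a list of conditions that includes $\liminf\alpha_n>0$ and $\liminf\beta_n>0$.

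It is natural to hope that weakening such lists will eventually produce one that is also necessary. To make the question precise, identify a condition with the set of sequences satisfying it, and give the space of sequences the product topology.

(i) A condition built from the terms by arithmetic, series, products, upper and lower limits, inequalities, and quantifiers over integers defines a *Borel* set.

(ii) A condition asking for the existence of auxiliary numbers or sequences, subject to a condition of type (i), defines an *analytic* set.

Call $\{a_n\}$ *acceptable* if (1) converges strongly to a fixed point for every uniformly smooth $X$ and all $C,T,u,x_1$ as above. Say that it *passes the rotation test* if (1) converges whenever $C=\mathbb C$, $Tx=\zeta x$ with $|\zeta|=1$, and $u=x_1=1$. Our main result is the following (Theorem 14).

*Let $0<\kappa<1$. Among the sequences with $|(n+1)a_n-1|\le\kappa$ for all $n$, the acceptable ones form a complete coanalytic set. Every analytic set that contains all these acceptable sequences also contains a sequence which fails the rotation test.*

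Thus no condition of type (i) or (ii) is necessary and sufficient. The same follows for Hilbert spaces alone, for the plane alone, and for weak convergence.

The difficulty is to prove convergence for enough oscillating sequences. Call a positive sequence *regular* if it satisfies (C1)–(C3). Say that $\{a_n\}$ is of *regular order* if

$$\lambda_n\le a_n\le\Lambda\lambda_n\qquad(n\in\mathbb N)\tag{4}$$

for some regular $\{\lambda_n\}$ and some constant $\Lambda$. In Section 3 we show that, for such sequences, the iterates (1) are relatively compact in every uniformly smooth space. We deduce that a sequence of regular order is acceptable exactly when it passes the rotation test. We make no claim about this criterion for other sequences.

The rotation test quantifies over a continuum of angles, and Section 4 shows that this quantifier cannot be removed. In Section 5 we prove the corresponding nonexistence theorem for (3), for split equilibrium problems, and for the contraction-proximal point algorithm.

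Several ideas used here are borrowed. Minimizing a Banach limit of squared distances goes back to Reich [12]. Almost periodicity on compact limit sets was used by Dafermos and Slemrod [13]. Coding trees by nested intervals is standard in descriptive set theory [14]; a model for our conclusion is the theorem of Ajtai and Kechris [15] on everywhere convergent Fourier series.

## 2. Preliminaries

We collect the known results that will be used. A *Banach limit* is a positive shift-invariant linear functional $\mathfrak m$ on $\ell^\infty$ with $\mathfrak m(1)=1$. It agrees with the limit on convergent sequences.

**Lemma 1** (see [6]). *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\mu_n+\nu_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup\mu_n\le0$, $\nu_n\geq 0$, and $\sum\nu_n<\infty$. Then $s_n\to0$.*

**Lemma 2** (see [12, 16, 17]). *Let $X$ be uniformly smooth.*

(a) *$X$ is reflexive. Its normalized duality mapping $\mathcal J$ is single-valued and uniformly continuous on bounded sets, and*

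$$\|v+h\|^2\le\|v\|^2+2\langle h,\mathcal J(v+h)\rangle.\tag{5}$$

(b) *The Bochner space $L^2(\mu;X)$ is uniformly smooth for every probability measure $\mu$.*

(c) *Every nonexpansive self-mapping $T$ of a nonempty bounded closed convex set $C\subseteq X$ has a fixed point.*

(d) *For such $T$ and $u\in C$, the solutions of $z_t=tu+(1-t)Tz_t$ converge strongly, as $t\downarrow0$, to a fixed point $p$. In a Hilbert space, $p=P_{\operatorname{Fix}(T)}u$.*

Part (b) is the dual form of Day's theorem [17].

**Lemma 3** (see [18, 19]). *Let $T$ be a nonexpansive mapping of a compact metric space $Z$ onto itself. For $z\in Z$ and continuous $g:Z\to\mathbb R$, the sequence $\{g(T^lz)\}_{l\ge0}$ is a uniform limit of real-valued finite sums $c_0+\sum_r c_r\zeta_r^{\,l}$, where $|\zeta_r|=1$ and $\zeta_r\ne1$.*

Indeed, $T$ is an isometry [18]. The translates of $\{g(T^lz)\}_{l\in\mathbb Z}$ are therefore relatively compact in $\ell^\infty(\mathbb Z)$, so this sequence is almost periodic [19].

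**Lemma 4** (see [20, 21]). *Let $M$ be maximal monotone on $\mathcal H$, and let $M^0x$ be the element of least norm in $Mx$. The set $\overline{\operatorname{dom}M}$ is convex. On it, $S(t)x=\lim_{m}(J^M_{t/m})^mx$ defines a continuous semigroup of nonexpansive mappings whose common fixed point set is $M^{-1}0$. Moreover:*

(a) *if $\|S(t)x-x\|\le ct$ for all $t>0$, then $x\in\operatorname{dom}M$ and $\|M^0x\|\le c$;*

(b) *if $x\in\operatorname{dom}M$, then $\|(J^M_{t/m})^mx-S(t)x\|\le2t\|M^0x\|/\sqrt m$.*

If $v_j\rightharpoonup v$ in a Hilbert space, expanding the square gives

$$\limsup_j\|v_j-v'\|\le\limsup_j\|v_j-v\|\quad\Longrightarrow\quad v'=v.\tag{6}$$

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of its product with another Polish space. It is *coanalytic* if its complement is analytic. Borel sets are analytic, and countable unions and continuous preimages of analytic sets are analytic. A coanalytic set is *complete* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is a continuous preimage of it.

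A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. Identified with their indicator functions, trees form a compact metrizable space. A tree is *well-founded* if it has no infinite branch.

**Lemma 5** (see [14]). *The set of well-founded trees is complete coanalytic. In particular, it is not analytic.*

## 3. Strong Convergence Theorems

In this section $X$ is uniformly smooth, and $C,T,u,x_1$ are as in (1). Intersecting $C$ with a large ball centered at a fixed point, we may assume that $C$ has diameter at most $D$, where $D>0$. For $0\le t\le1$ put

$$\omega(t)=2D\sup\{\|\mathcal J(v+h)-\mathcal Jv\|:\ \|v\|\le D,\ \|h\|\le tD\}.$$

Then $\omega(t)\to0$ as $t\downarrow0$, and (5) gives

$$\|v+th\|^2\le\|v\|^2+2t\langle h,\mathcal Jv\rangle+t\omega(t)\qquad(\|v\|,\|h\|\le D).\tag{7}$$

We first prove compactness of the iterates, which takes two lemmas.

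**Lemma 6.** *Let $\{\lambda_n\}\subseteq(0,1)$ be regular. For $f\in\ell^\infty$ define*

$$\Sigma_1(f)=0,\qquad\Sigma_{n+1}(f)=(1-\lambda_n)\Sigma_n(f)+\lambda_nf_n.$$

*For every free ultrafilter $\mathcal U$ on $\mathbb N$, the functional $\mathfrak m(f)=\lim_{\mathcal U}\Sigma_n(f)$ is a Banach limit.*

*Proof.* The functional is linear and positive, and $\Sigma_n(1)=1-\prod_{k<n}(1-\lambda_k)\to1$. Put $f'_n=f_{n+1}-f_n$ and $r_n=\Sigma_n(f')-\lambda_nf_n$. Then

$$r_{n+1}=(1-\lambda_n)r_n-\lambda_n^2f_n+(\lambda_n-\lambda_{n+1})f_{n+1}.$$

Under either alternative in (C3), Lemma 1 gives $r_n\to0$. Hence $\mathfrak m(f')=0$. □

The next lemma says that, on average, an approximate orbit is as close to invariant compact sets as it is to arbitrary compact sets.

**Lemma 7.** *Let $\{x_n\}\subseteq C$ satisfy $\|x_{n+1}-Tx_n\|\to0$, let $\mathfrak m$ be a Banach limit, and let $\varepsilon>0$. There is a nonempty compact set $K\subseteq C$ with $T(K)\subseteq K$ such that*

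$$\mathfrak m\bigl(\operatorname{dist}(x_n,K)^2\bigr)\le\mathfrak m\bigl(\operatorname{dist}(x_n,K')^2\bigr)+\varepsilon\tag{8}$$

*for every nonempty compact set $K'\subseteq C$.*

*Proof.* Represent $\mathfrak m$ by a Radon probability measure $\mu$ on the Stone–Čech compactification $\beta\mathbb N$. The continuous extension $\sigma$ of $n\mapsto\max\{n-1,1\}$ preserves $\mu$.

A sequence $y=\{y_n\}$ in $C$ with relatively compact range extends continuously to $\beta\mathbb N$. Let $\mathcal C$ be the closure of these extensions in $L^2(\mu;X)$. It is bounded, closed, and convex, and its elements take values in $C$ almost everywhere. The formula $\widehat Ty=T\circ y\circ\sigma$ defines a nonexpansive self-mapping of $\mathcal C$.

For sequences with relatively compact range, put

$$\Psi(y)=\bigl(\mathfrak m(\|x_n-y_n\|^2)\bigr)^{1/2}.$$

By Minkowski's inequality, $\Psi$ is convex and $1$-Lipschitz for the $L^2(\mu;X)$ norm, so it extends to $\mathcal C$. Shift invariance gives

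$$\Psi(\widehat Ty)^2=\mathfrak m(\|x_{n+1}-Ty_n\|^2)=\mathfrak m(\|Tx_n-Ty_n\|^2)\le\Psi(y)^2.$$

Thus the minimizers of $\Psi$ on $\mathcal C$, which exist by reflexivity, form a bounded closed convex set invariant under $\widehat T$. By Lemma 2(b) and (c), some minimizer $y$ satisfies $\widehat Ty=y$.

Let $\nu$ be the distribution of $y$. It is a $T$-invariant probability measure concentrated on a separable subset of $C$. If $z$ lies in its support and $r>0$, then the open balls in $C$ satisfy

$$\nu(B(T^lz,r))\ge\nu(B(z,r))>0\qquad(l\ge0).$$

The orbit of $z$ therefore contains no infinite $2r$-separated set. Since $r$ is arbitrary, the orbit is relatively compact.

Choose a dense sequence $\{z_i\}$ in the support, and let $K_i$ be the closure of the union of the orbits of $z_1,\dots,z_i$. Each $K_i$ is compact and $T$-invariant. Moreover,

$$\bigl(\mathfrak m(\operatorname{dist}(x_n,K_i)^2)\bigr)^{1/2}\le\Psi(y)+\|\operatorname{dist}(y,K_i)\|_{L^2(\mu)}.$$

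This follows from the triangle inequality for sequences with relatively compact range, and then for $y$ by continuity. The last term tends to zero as $i\to\infty$ by dominated convergence.

Finally, given $K'$, let $y'_n\in K'$ be nearest to $x_n$. Then $\Psi(y)^2\le\Psi(y')^2=\mathfrak m(\operatorname{dist}(x_n,K')^2)$. Hence $K=K_i$ satisfies (8) for large $i$. □

**Theorem 8.** *If $X$ is uniformly smooth and $\{a_n\}$ is of regular order, then the sequence generated by (1) is relatively compact.*

*Proof.* Otherwise there are $\delta>0$ and an infinite set $E\subseteq\mathbb N$ such that $\|x_n-x_m\|\ge\delta$ for distinct $n,m\in E$. Take a free ultrafilter $\mathcal U$ containing $E$. For every nonempty compact $K$, only finitely many of these points are within $\delta/3$ of $K$. Therefore

$$\lim_{\mathcal U}\operatorname{dist}(x_n,K)\ge\delta/3.\tag{9}$$

Let $\{\lambda_n\}$ be as in (4), and let $\mathfrak m$ be given by Lemma 6. Fix $t\in(0,1)$. Since $\|x_{n+1}-Tx_n\|\le Da_n\to0$, Lemma 7 provides a set $K$ for $\varepsilon=t^2$. Put

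$$K'=K\cup\bigl((1-t)K+tu\bigr),\qquad F_n=\operatorname{dist}(Tx_n,K)^2-\operatorname{dist}(Tx_n,K')^2.$$

Then $F_n\ge0$. By (8) and shift invariance, $\mathfrak m(F_n)\le t^2$.

Let $y_n\in K$ be nearest to $Tx_n$, and put $v_n=Tx_n-y_n$. By (7),

$$\operatorname{dist}(Tx_n,K')^2\le\|v_n-t(u-y_n)\|^2\le\|v_n\|^2-2t\langle u-y_n,\mathcal Jv_n\rangle+t\omega(t),$$

and so

$$2\langle u-y_n,\mathcal Jv_n\rangle\le F_n/t+\omega(t).\tag{10}$$

Write $\rho_n=\operatorname{dist}(x_n,K)$. Invariance of $K$ gives $\|v_n\|\le\rho_n$. Also $x_{n+1}-y_n=v_n+a_n(u-Tx_n)$ and $u-Tx_n=(u-y_n)-v_n$. From (7), (10), and (4),

$$\begin{aligned}\rho_{n+1}^2&\le(1-2a_n)\|v_n\|^2+a_n\bigl(F_n/t+\omega(t)+\omega(a_n)\bigr)\\&\le(1-\lambda_n)\rho_n^2+\Lambda\lambda_n\bigl(F_n/t+\omega(t)+\omega(a_n)\bigr).\end{aligned}$$

Iterating and taking the limit along $\mathcal U$, we obtain $\lim_{\mathcal U}\rho_n^2\le\Lambda(t+\omega(t))$. For small $t$ this contradicts (9). □

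From now on, $p$ is the fixed point in Lemma 2(d), and

$$g(x)=\langle u-p,\mathcal J(x-p)\rangle\qquad(x\in C).$$

The following estimate is a variant of the argument of Shioji and Takahashi [5].

**Lemma 9.** *For every $z\in C$, we have $\limsup_m\frac1m\sum_{l=1}^mg(T^lz)\le0$.*

*Proof.* Put $r_l=\|z_t-T^lz\|^2$. Applying (5) to $z_t-T^lz=(1-t)(Tz_t-T^lz)+t(u-T^lz)$ gives

$$r_l\le(1-t)^2r_{l-1}+2tr_l-2t\langle u-z_t,\mathcal J(T^lz-z_t)\rangle.$$

Hence

$$\langle u-z_t,\mathcal J(T^lz-z_t)\rangle\le\frac{1-2t}{2t}(r_{l-1}-r_l)+\frac{tD^2}2.$$

The Cesàro means of the left side have upper limit at most $tD^2/2$. As $t\downarrow0$, the left side tends to $g(T^lz)$ uniformly in $l$. □

**Theorem 10.** *For a sequence $\{a_n\}\subseteq(0,1)$ of regular order, the following are equivalent:*

(i) *it is acceptable;*

(ii) *it passes the rotation test;*

(iii) *for every $\zeta\ne1$ with $|\zeta|=1$,*

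$$\lim_{n\to\infty}\ \sup\Bigl\{\Bigl|\sum_{k=n}^ma_k\zeta^k\Bigr|:\ m\ge n,\ \sum_{k=n}^ma_k\le1\Bigr\}=0.\tag{11}$$

*When they hold, (1) converges to the point $p$ of Lemma 2(d).*

*Proof.* Clearly (i) implies (ii). For the rotation by $\zeta\ne1$ and $u=1$, the numbers $\xi_k=\zeta^{-k}x_k$ satisfy $\xi_{k+1}-\xi_k=a_k\zeta^{-k-1}-a_k\xi_k$. Therefore

$$\Bigl|\sum_{k=n}^ma_k\zeta^{k}\Bigr|\le3\sup_{k\ge n}|x_k|\qquad\text{if }\sum_{k=n}^ma_k\le1.\tag{12}$$

Since $a_n\to0$, a limit of $\{x_n\}$ must be the fixed point $0$. Thus (ii) implies (iii).

Assume (iii). By Theorem 8, the set $Z$ of cluster points of $\{x_n\}$ is compact, and $\operatorname{dist}(x_n,Z)\to0$. If $x_{n_i}\to z$, then $x_{n_i+1}\to Tz$, and $T$ maps every cluster point of $\{x_{n_i-1}\}$ to $z$. Hence $T(Z)=Z$.

Fix $\eta\in(0,1/3)$. Choose a finite set $Z_0\subseteq Z$ such that $\operatorname{dist}(x_n,Z_0)\le\eta D$ for all large $n$. For each $z\in Z_0$, Lemma 3 gives a trigonometric sum $Q_z$ with

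$$|g(T^lz)-Q_z(l)|\le\eta\qquad(l\ge0).$$

By Lemma 9, the constant term of $Q_z$ is at most $\eta$.

Split a tail of $\mathbb N$ into consecutive intervals $[n,m)$ for which $s=\sum_{k=n}^{m-1}a_k$ lies in $[\eta,2\eta]$. Given such an interval, choose $z\in Z_0$ with $\|x_n-z\|\le\eta D$. For $n\le k<m$,

$$\|x_{k+1}-T^{k+1-n}z\|\le\eta D+D\sum_{l=n}^ka_l\le3\eta D,$$

so $g(x_{k+1})\le Q_z(k+1-n)+\eta+\omega(3\eta)$. Only finitely many frequencies occur in the sums $Q_z$. Applying (11) to each, we find on all sufficiently late intervals that

$$\sum_{k=n}^{m-1}a_kg(x_{k+1})\le s\bigl(3\eta+\omega(3\eta)\bigr).\tag{13}$$

Put $r_k=\|x_k-p\|^2$. By (5),

$$r_{k+1}\le(1-a_k)r_k+2a_kg(x_{k+1}).\tag{14}$$

As $g\le D^2$, it follows that $r_l\le r_k+4\eta D^2$ for $n\le k\le l\le m$. In particular, $\sum_{k=n}^{m-1}a_kr_k\ge s(r_m-4\eta D^2)$. Summing (14) and using (13), we get

$$(1+s)r_m\le r_n+s\delta,\qquad\delta=4\eta D^2+6\eta+2\omega(3\eta).$$

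Thus $(r_m-\delta)^+\le(r_n-\delta)^+/(1+\eta)$ on each late interval. Consequently $\limsup_kr_k\le\delta+4\eta D^2$. Letting $\eta\downarrow0$ gives $x_n\to p$. □

**Example 11.** Regular sequences satisfy (11) by summation by parts. The sequence $a_n=(2+\cos n^2)/(4n)$ is acceptable as well. Indeed, Weyl's equidistribution theorem gives $\sum_{k\le n}ka_k\zeta^k=o(n)$ for $\zeta\ne1$, the intervals in (11) satisfy $m\le e^4n$, and summation by parts applies again. In contrast, $(2+\cos n)/(4n)$ violates (11) at $\zeta=e^{i}$.

## 4. Nonexistence Theorems

We now apply Theorem 10 to parameters that oscillate at a different frequency on each dyadic block. Call $\vartheta=\{\theta_j\}\in[1,2]^{\mathbb N}$ *nonresonant* if

$$\lim_{j\to\infty}2^j|\theta-\theta_j|=\infty\qquad\text{for every }\theta\in\mathbb R.\tag{15}$$

Fix $\kappa\in(0,1)$, and let $\mathcal P_\kappa$ be the compact set of sequences with $|(n+1)a_n-1|\le\kappa$ for all $n$. Its members lie in $(0,1)$ and are of regular order.

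**Proposition 12.** *For $\vartheta\in[1,2]^{\mathbb N}$, define a member of $\mathcal P_\kappa$ by $a_1=1/2$ and*

$$a_n=\frac{1+\kappa\cos(n\theta_j)}{n+1}\qquad(2^j\le n<2^{j+1},\ j\in\mathbb N).\tag{16}$$

*This sequence is acceptable if and only if $\vartheta$ is nonresonant.*

*Proof.* We test (11). By conjugation it suffices to take $\zeta=e^{i\theta}$ with $0<\theta\le\pi$. If $E$ is an interval of integers in the $j$th block and $\psi\notin2\pi\mathbb Z$, summation by parts gives

$$\Bigl|\sum_{k\in E}\frac{e^{ik\psi}}{k+1}\Bigr|\le\frac{2^{-j}}{|\sin(\psi/2)|}.\tag{17}$$

Use this for $\psi=\theta$ and for $\psi=\theta+\theta_j\in[1,\pi+2]$. For fixed $\theta$, uniformly in $E$,

$$\sum_{k\in E}a_ke^{ik\theta}=\frac\kappa2\sum_{k\in E}\frac{e^{ik(\theta-\theta_j)}}{k+1}+O(2^{-j}).\tag{18}$$

Suppose that (15) holds. By (17), the last sum has modulus at most $\pi/(2^j|\theta-\theta_j|)$, which tends to zero. The sum of $a_k$ over a whole block is at least $(1-\kappa)/2$, so an interval in (11) meets a bounded number of blocks. This proves (11).

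If (15) fails, there are $\theta\in[1,2]$ and $B\ge4$ with $2^j|\theta-\theta_j|\le B$ for infinitely many $j$. For such $j\ge2$, take $E=\{k:2^j\le k\le2^j(1+1/B)\}$. Then $\sum_{k\in E}a_k\le1$, and $|(k-2^j)(\theta-\theta_j)|\le1$ on $E$. Hence

$$\Bigl|\sum_{k\in E}\frac{e^{ik(\theta-\theta_j)}}{k+1}\Bigr|\ge\sum_{k\in E}\frac{\cos1}{k+1}\ge\frac{\cos1}{2B}.\tag{19}$$

By (18), condition (11) fails. □

Taking $\theta=\theta_j$ and $B=4$ in (18) and (19), and then using (12), shows that the rotation by $\theta_j$ has an iterate of index at least $2^j$ whose modulus is bounded below independently of large $j$. So even for the acceptable sequences (16), the convergence $\|x_n-Tx_n\|\to0$ is not uniform over rotations. No rate depending only on the parameters and the diameter could prove their acceptability.

**Proposition 13.** *There is a continuous mapping $\mathcal T\mapsto\vartheta(\mathcal T)$ from the space of trees to $[1,2]^{\mathbb N}$ such that $\vartheta(\mathcal T)$ is nonresonant if and only if $\mathcal T$ is well-founded.*

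*Proof.* Choose pairwise disjoint infinite sets $N_s\subseteq\mathbb N$, indexed by the finite sequences $s$. We construct nondegenerate closed intervals $I_s$ recursively, beginning with $I_\emptyset=[1,2]$. Given $I_s$ with midpoint $q_s$, choose $j=j(s)\in N_s$ so large that

$$[q_s-j2^{-j},\,q_s+j2^{-j}]\subseteq I_s.\tag{20}$$

To the immediate extensions of $s$, assign pairwise disjoint nondegenerate closed subintervals of $[q_s-2^{-j},q_s+2^{-j}]$. Intervals belonging to incomparable sequences are then disjoint.

For a tree $\mathcal T$, put $\theta_j=q_s$ if $j=j(s)$ for some $s\in\mathcal T$. Put $\theta_j=2-1/j$ for all other $j$. Each coordinate depends on the membership in $\mathcal T$ of at most one $s$, so the mapping is continuous. Since $2^j|\theta-2+1/j|\to\infty$ for every $\theta$, only the indices $j(s)$ with $s\in\mathcal T$ matter in (15).

Suppose that $\mathcal T$ is well-founded, and fix $\theta$. The sequences $s\in\mathcal T$ with $\theta\in I_s$ form a chain, which must be finite. For every other $s\in\mathcal T$, (20) gives $2^{j(s)}|\theta-q_s|\ge j(s)$. Thus (15) holds.

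If $\mathcal T$ has an infinite branch, the intervals along it have a common point $\theta$. Then $2^{j(s)}|\theta-q_s|\le1$ for every $s$ on the branch, so (15) fails. □

**Theorem 14.** *For every $\kappa\in(0,1)$, the acceptable members of $\mathcal P_\kappa$ form a complete coanalytic set. Every analytic set $\mathcal B\subseteq(0,1)^{\mathbb N}$ containing all of them also contains a member of $\mathcal P_\kappa$ which fails the rotation test.*

*Proof.* The pairs $(\{a_n\},\zeta)$, with $\zeta\neq1$, for which (11) fails form a Borel set. By Theorem 10, its projection onto $\mathcal P_\kappa$ is the set of unacceptable members. The acceptable members therefore form a coanalytic set.

Let $\Phi(\mathcal T)$ be the sequence (16) with frequencies $\vartheta(\mathcal T)$. The mapping $\Phi$ is continuous. By Propositions 12 and 13 and Theorem 10, $\Phi(\mathcal T)$ is acceptable when $\mathcal T$ is well-founded, and it fails the rotation test otherwise. Completeness follows from Lemma 5.

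If every member of $\mathcal B\cap\mathcal P_\kappa$ passed the rotation test, then $\Phi^{-1}(\mathcal B)$ would be exactly the set of well-founded trees. That set would be analytic, contrary to Lemma 5. □

**Corollary 15.** *Fix a class of uniformly smooth spaces that contains the Euclidean plane. Let $\mathcal A$ consist of the sequences for which (1) converges strongly to a fixed point for all $C,T,u,x_1$ in these spaces. Then:*

(a) *$\mathcal A$ is not analytic, and hence not Borel;*

(b) *given countably many analytic sufficient conditions for membership in $\mathcal A$, some acceptable member of $\mathcal P_\kappa$ satisfies none of them.*

*Both assertions remain true if weak convergence is used to define $\mathcal A$.*

*Proof.* The set $\mathcal A$ contains every acceptable sequence, and all its members pass the rotation test. Apply Theorem 14 to $\mathcal A$ for (a), and to the union of the given conditions for (b). □

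## 5. Applications

We turn to algorithm (3), with the normalization $\|A\|\le1$. A *parameter sequence* is a sequence of tuples $(a_n,b_n,c_n,d_n,\alpha_n,\beta_n,\gamma_n)$ with

$$a_n\in(0,1),\quad b_n,c_n,d_n\ge0,\quad a_n+b_n+c_n+d_n=1,\quad\alpha_n,\beta_n>0,\quad\gamma_n\in(0,2).$$

Call it *acceptable* if (3) converges strongly to $P_\Omega u$ for every problem (2) with $\|A\|\le1$ and $\Omega\ne\emptyset$, all $u,x_1$, and every bounded $\{e_n\}$. The role of rotations is played by the problems

$$\mathcal H_1=\mathcal H_2=\mathbb C,\quad A=I,\quad Mx=-i\theta x,\quad N=0,\quad u=x_1=1,\quad e_n=0,\tag{21}$$

where $1\le\theta\le2$. Their solution set is $\{0\}$.

The operators in (3) vary with $n$, so Theorem 10 does not apply and a separate construction is needed. Given $\vartheta\in[1,2]^{\mathbb N}$, put

$$\tau_j=2^{-\lceil j/2\rceil},\quad L_j=2^j/\tau_j,\quad m_j=16^j,\quad\sigma_j=\tau_j\theta_j,\quad w(\phi)=2+\cos\phi.$$

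Divide $\mathbb N$ into consecutive stages $j=1,2,\dots$. Stage $j$ consists of $L_j$ rounds, numbered $l=0,\dots,L_j-1$, and each round has $m_j$ steps. Choose the parameters as follows:

(i) $b_n=d_n=0$, $c_n=1-a_n$, and $\beta_n=1$ for all $n$;

(ii) $\alpha_n=\tau_j/m_j$ throughout stage $j$;

(iii) $\gamma_n=1$ at the first step of each round, and $\gamma_n=2^{-n}$ otherwise;

(iv) $a_n=w(l\sigma_j)/L_j$ at the last step of round $l$, and $a_n=2^{-n}$ otherwise.

Since $L_j\ge4$, this is a parameter sequence. It depends continuously on $\vartheta$.

**Proposition 16.** *If $\vartheta$ is nonresonant, this parameter sequence is acceptable. Otherwise, (3) fails to converge to $0$ for one of the problems (21).*

*Proof.* Let $p=P_\Omega u$ and $U=I-A^*(I-J_1^N)A$. The mapping $U$ is firmly nonexpansive, and $\operatorname{Fix}(U)=A^{-1}(N^{-1}0)$; see [11, Propositions 8 and 9]. Choose a closed ball $\mathbb B$ centered at $p$, of diameter $D$, containing $u$ and $x_1$. All iterates remain in $\mathbb B$.

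Replacing the values $2^{-n}$ in (iii) and (iv) by zero changes the $n$th step by at most $2D\cdot2^{-n}$ on $\mathbb B$. The remaining anchor weights have an infinite sum. By Lemma 1, the original and modified iterates differ by a null sequence, so we may work with the modified iteration.

Put $W_j=(J^M_{\tau_j/m_j})^{m_j}$ and $T_j=W_jU$. Round $l$ of stage $j$ now sends $x$ to $G_j(l\sigma_j,x)$, where

$$G_j(\phi,x)=\frac{w(\phi)}{L_j}u+\Bigl(1-\frac{w(\phi)}{L_j}\Bigr)T_jx.$$

*Case I.* Suppose that $\vartheta$ is nonresonant. Let $\mathcal L$ be the set of $2\pi$-periodic $D$-Lipschitz functions from $\mathbb R$ to $\mathbb B$. For $x,x'\in\mathbb B$,

$$\|G_j(\phi,x)-G_j(\phi',x')\|\le\frac D{L_j}|\phi-\phi'|+\Bigl(1-\frac1{L_j}\Bigr)\|x-x'\|.$$

The contraction principle in the supremum norm therefore gives $y_j\in\mathcal L$ with

$$y_j(\phi+\sigma_j)=G_j(\phi,y_j(\phi)).\tag{22}$$

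We claim that $y_j\to p$ uniformly.

Let $\|\cdot\|_2$ be the norm of $L^2(\mathbb R/2\pi\mathbb Z;\mathcal H_1)$ with normalized measure. Write $y^s=y(\cdot+s)$, and let mappings of $\mathcal H_1$ act pointwise on functions. The set $\mathcal L$ is closed and convex in this space. Thus every subsequence has a further subsequence along which $\theta_j\to\theta$ and $y_j\rightharpoonup y\in\mathcal L$. It suffices to prove the claim along such a subsequence. We do so by showing that $y$ is a constant in $\Omega$.

By (22),

$$\|y_j^{\sigma_j}-T_jy_j\|_2\le3D/L_j.\tag{23}$$

Hence $\|y_j-p\|_2\le\|Uy_j-p\|_2+3D/L_j$, and firm nonexpansiveness gives

$$\|y_j-Uy_j\|_2^2\le\|y_j-p\|_2^2-\|Uy_j-p\|_2^2\le3D^2/L_j.\tag{24}$$

It follows from (6) that $Uy=y$. Since $T_j$ takes values in $\operatorname{dom}M$, (23) and convexity show that $y$ takes values in $\overline{\operatorname{dom}M}$.

Next, (23) and (24) give $\|y_j^{\sigma_j}-W_jy_j\|_2\le5D/\sqrt{L_j}$. Fix a dyadic rational $t>0$. For large $j$, the number $t/\tau_j$ is an integer, and

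$$\|y_j^{t\theta_j}-W_j^{t/\tau_j}y_j\|_2\le\frac{5Dt}{\tau_j\sqrt{L_j}}=\frac{5Dt}{\sqrt{2^j\tau_j}}\longrightarrow0.$$

By Lemma 4 and dominated convergence, $W_j^{t/\tau_j}y\to S(t)y$. As the functions $y_j$ have a common Lipschitz constant, we obtain

$$\limsup_j\|y_j^{t\theta}-S(t)y\|_2\le\limsup_j\|y_j-y\|_2=\limsup_j\|y_j^{t\theta}-y^{t\theta}\|_2.$$

By (6) and continuity,

$$S(t)y(\phi)=y(\phi+t\theta)\qquad(t\ge0,\ \phi\in\mathbb R).\tag{25}$$

Lemma 4(a) now gives $\|M^0y(\phi)\|\le2D$. Since $Uy=y$, Lemma 4(b) yields

$$\|T_jy-y^{\tau_j\theta}\|_2\le4D\tau_j4^{-j}\le2D/L_j.\tag{26}$$

We are ready to use nonresonance. Put $h_j(s)=\|y_j-y^s\|_2$ and $\delta_j=\tau_j(\theta-\theta_j)$, which is nonzero for large $j$. From (23) and (26),

$$h_j(s+\delta_j)=\|y_j^{\sigma_j}-y^{s+\tau_j\theta}\|_2\le h_j(s)+5D/L_j.$$

The function $h_j$ is $2\pi$-periodic and $D$-Lipschitz. Starting from $0$, at most $2\pi/|\delta_j|$ steps of size $\delta_j$ reach a point within $|\delta_j|$ of any given $s$, modulo $2\pi$. Hence

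$$h_j(s)\le h_j(0)+\frac{10\pi D}{2^j|\theta-\theta_j|}+D|\delta_j|.$$

The last two terms tend to zero, the first of them by (15). By (6), $y^s=y$ for every $s$. Thus $y$ is a constant $z$, and $Uy=y$ together with (25) gives $z\in\Omega$.

Applying (5) to (22), we have

$$\|y_j(\phi+\sigma_j)-p\|^2\le\Bigl(1-\frac1{L_j}\Bigr)\|y_j(\phi)-p\|^2+\frac{2w(\phi)}{L_j}\langle u-p,y_j(\phi+\sigma_j)-p\rangle.$$

Integration gives

$$\|y_j-p\|_2^2\le\frac1\pi\int_0^{2\pi}w(\phi)\langle u-p,y_j(\phi+\sigma_j)-p\rangle\,d\phi\longrightarrow4\langle u-p,z-p\rangle\le0,$$

where the last inequality holds because $p=P_\Omega u$. The common Lipschitz bound turns this into uniform convergence, which proves the claim.

Put $\rho_j=\sup_\phi\|y_j(\phi)-p\|$, and let $R_j$ be the distance from $p$ to the iterate at the start of stage $j$. By (22), the iterate after $l$ rounds is within $(1-1/L_j)^l(R_j+\rho_j)$ of $y_j(l\sigma_j)$. Therefore

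$$R_{j+1}\le e^{-1}(R_j+\rho_j)+\rho_j,$$

and $R_j\to0$. Steps without the anchor do not increase the distance to $p$, so every iterate in stage $j$ is within $R_j+2\rho_j$ of $p$. Hence $x_n\to p$.

*Case II.* Suppose that (15) fails. Choose $\theta\in[1,2]$ and $B$ such that $2^j|\theta-\theta_j|\le B$ for infinitely many $j$, and consider only these $j$. In problem (21), $T_j$ is multiplication by $\zeta_j=(1-i\theta\tau_j/m_j)^{-m_j}$. By Lemma 4(b),

$$|\zeta_j-e^{i\sigma_j}|\le|\zeta_j-e^{i\tau_j\theta}|+\tau_j|\theta-\theta_j|\le(B+2)/L_j.$$

Let $v_l$ be the iterate after $l$ rounds of stage $j$, and put $\xi_l=e^{-il\sigma_j}v_l$. Then

$$\Bigl|\xi_{l+1}-\xi_l-\frac{w(l\sigma_j)}{L_j}e^{-i(l+1)\sigma_j}\Bigr|\le\frac{B+5}{L_j}|v_l|.$$

Summing over the stage gives

$$\Bigl|\frac1{L_j}\sum_{l=0}^{L_j-1}w(l\sigma_j)e^{-il\sigma_j}\Bigr|\le(B+7)\max_{0\le l\le L_j}|v_l|.$$

Now $w(\phi)e^{-i\phi}=\frac12+2e^{-i\phi}+\frac12e^{-2i\phi}$, while $\sigma_j\to0$ and $L_j\sigma_j\to\infty$. The left side therefore tends to $1/2$, so the iterates do not converge to $0$. □

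**Theorem 17.** *The set of acceptable parameter sequences for (3) is not analytic, and hence not Borel. Every analytic set containing it also contains a parameter sequence for which (3) fails to converge to the solution of one of the problems (21).*

*Proof.* Propositions 13 and 16 give a continuous mapping from trees to parameter sequences. It sends well-founded trees to acceptable sequences, and all other trees to sequences that fail on (21). An analytic set violating the second assertion would have the set of well-founded trees as its preimage, contrary to Lemma 5. The first assertion follows. □

Finally, let $f_1$ and $f_2$ be bifunctions on nonempty closed convex subsets of $\mathcal H_1$ and $\mathcal H_2$. Assume, as in [11], that each vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. The split equilibrium problem asks for $x$ such that $f_1(x,\cdot)\ge0$ and $f_2(Ax,\cdot)\ge0$ on the respective sets. The algorithm of [11, Theorem 22] is (3) with the resolvents of $f_1$ and $f_2$ in place of those of $M$ and $N$.

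**Corollary 18.** *Neither of the following sets is analytic:*

(a) *the parameter sequences for which this algorithm converges strongly to the solution nearest $u$, for every solvable split equilibrium problem with $\|A\|\le1$, all $u,x_1$, and all bounded $\{e_n\}$;*

(b) *the sequences $\{(a_n,\alpha_n)\}$ in $(0,1)\times(0,\infty)$ for which the contraction-proximal point algorithm [6, 22]*

$$x_{n+1}=a_nu+(1-a_n)J^M_{\alpha_n}x_n$$

*converges strongly to a zero of $M$, for every maximal monotone $M$ on a Hilbert space with $M^{-1}0\ne\emptyset$ and all $u,x_1$.*

*Proof.* The resolvents of each bifunction are those of a maximal monotone operator whose zeros are its equilibria [23]. Also, (21) is the equilibrium problem with $f_1(x,y)=\langle-i\theta x,y-x\rangle$ and $f_2=0$. Both parts of Proposition 16 therefore apply, and the proof of Theorem 17 gives (a).

For (b), take $N=0$. With the parameters of Proposition 16, algorithm (3) is then the contraction-proximal point algorithm, and the problems (21) belong to this case. The same proof applies. □
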